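# HALF-SPACE CUTS FOR VARIATIONAL INEQUALITIES AND NONEXPANSIVE MAPPINGS IN FINITE-DIMENSIONAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-space projection methods in Banach spaces, such as that of Liu and Cui, assume that the mapping $T$ is relatively nonexpansive, because ordinary nonexpansiveness does not directly give a linear inequality for the fixed points. We show how to compute such an inequality. Let $E$ be a smooth $d$-dimensional space with modulus of convexity of power type, and let $T:E\to E$ be nonexpansive with a fixed point of norm at most a known number $R$. A point $x$ of the ball of radius $R$ with $\|x-Tx\|\ge\varepsilon$ can be separated from the fixed points in that ball, with margin $\varepsilon/4$. The number of evaluations of $T$ is polynomial in $d$, $\log(R/\varepsilon)$, the convexity exponent and the logarithm of a geometric constant. Convex minimization over these fixed points has a bound of the same kind. In the 2-uniformly convex case, so does the approximation of a fixed point that solves a monotone Lipschitz variational inequality, if the ball contains one. We count evaluations, not running time. The cost of minimization can be exponential in $d$ if convexity or smoothness is dropped, or if $T$ is available only on an invariant convex set.

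*2020 Mathematics Subject Classification:* 47H09, 47H05, 47J25, 90C25, 68Q17.

*Keywords:* Nonexpansive mapping, variational inequality, half-space, generalized projection, oracle complexity.

## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $E$, and let $A:E\to E^*$ be monotone and Lipschitz continuous. We write $VI(C,A)$ for the set of $u\in C$ such that $\langle v-u,Au\rangle\ge0$ for all $v\in C$, and $F(T)$ for the fixed point set of a mapping $T$. We study the problem of finding

$$u\in VI(C,A)\cap F(T).\tag{1.1}$$

**Definition 1.1.** A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$ in its domain.

One value of a nonexpansive mapping confines $F(T)$ to the set $\{u:\|u-Tx\|\le\|u-x\|\}$. In a Hilbert space this is a half-space, and (1.1) is well understood there (see [17]). For other norms the set need not be convex. Nor can one generally impose a linear constraint by composing $T$ with a nonexpansive projection. In $\ell_p$, $p\ne2$, a hyperplane is the range of a norm-one projection only if its equation involves at most two coordinates (see [18, Theorem 4.18]).

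The usual remedy is to change the class of mappings. Let $E$ be smooth, with normalized duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A *relatively nonexpansive* mapping [14] satisfies $\phi(u,Tx)\le\phi(u,x)$ for $u\in F(T)$, and this inequality is linear in $u$. Simplifying a method of Nakajo [16], Liu and Cui [13] use it in the iteration

$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\ C_n=\{u:\phi(u,Ty_n)\le\phi(u,x_n)-\phi(y_n,x_n)-2\lambda_n\langle y_n-u,Ax_n-Ay_n\rangle\},\\ x_{n+1}=J^{-1}(\alpha_nJx_n+(1-\alpha_n)J\Pi_{C_n}x_n).\end{cases}\tag{1.2}$$

Here $\Pi$ is the generalized projection and $C_n$ is a half-space. Their weak convergence theorems concern 2-uniformly convex, uniformly smooth spaces with weakly sequentially continuous $J$. They treat both $T:C\to C$ and, with variants of (1.2), $T:E\to E$.

Outside Hilbert space, a nonexpansive mapping need not be relatively nonexpansive. This leaves two questions.

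**(Q1)** Can a separating half-space be computed from the values of a nonexpansive mapping without a search that is exponential in the dimension?

**(Q2)** What must be assumed about the norm and about the domain of $T$?

Two lines of earlier work are close to (Q1). Xu [19] and Matsushita and Takahashi [15] project onto closed convex hulls of sets of approximate fixed points. Those hulls depend on the values of $T$ throughout its domain.

The second line concerns finding one approximate fixed point of a contraction. This takes polynomially many evaluations in the maximum norm, by Chen, Li and Yannakakis [4], and in all $\ell_p$ norms, by Haslebacher, Lill, Schnider and Weber [11], who ask about general norms. Polynomial-time algorithms for $\ell_p$ norms appear in [5, 20]. Problem (1.1) asks for more, since it requires a search within the fixed point set.

We answer (Q1) for mappings $T:E\to E$ on every smooth finite-dimensional space with modulus of convexity of power type. Given a bound $R$ on the norm of some fixed point and a convex 1-Lipschitz function $f$, Theorem 3.4 finds $z$ with

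$$\|z-Tz\|\le\varepsilon,\qquad f(z)\le\min\{f(u):u\in F(T),\ \|u\|\le R\}+\varepsilon.\tag{1.3}$$

The number of evaluations is polynomial in the dimension and in $\log(R/\varepsilon)$; Section 3 specifies its dependence on the norm. No coordinate structure is used. Theorem 3.5 then supplies the half-space, and Theorem 3.6 applies it to (1.1) in 2-uniformly convex spaces.

Theorem 3.8 addresses (Q2). The cost of (1.3) can be exponential without convexity, without smoothness, or when $T$ is given only on an invariant set $C$. The two settings $T:E\to E$ and $T:C\to C$ of [13] are therefore very different for nonexpansive mappings.

## 2. Preliminaries

Throughout, $E$ is a real normed space of dimension $d\ge2$ with closed unit ball $B$. The norm is known, and $T$ is accessible only through its values at points chosen by the method. All methods are deterministic. We do not count operations on data already obtained, such as finding a centroid.

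We use the following classical facts of John, Minkowski and Grünbaum.

**Lemma 2.1.** ([9, 10, 12]) *Let $P\subset E$ be a convex body with centroid $x$.*

(i) *There are a point $c$ and an ellipsoid $\mathcal E$ centered at $0$ such that $c+\mathcal E\subset P\subset c+d\mathcal E$. If $P=-P$, one can take $c=0$ and replace $d$ by $\sqrt d$.*

(ii) *$P-x\subset d(x-P)$.*

(iii) *Every closed half-space containing $x$ contains at least the fraction $1/e$ of the volume of $P$.*

By (i), we can fix a Euclidean norm $|\cdot|$, with unit ball $U$, such that $\|x\|\le|x|\le\sqrt d\,\|x\|$. Applying (i) to $(P-x)\cap(x-P)$ and using (ii), we also obtain a centered ellipsoid $U_P$ with

$$x+d^{-2}U_P\subset P\subset x+U_P.\tag{2.1}$$

Let $T:E\to E$ be nonexpansive. The residual $g(x)=\|x-Tx\|$ is 2-Lipschitz. For $\mu>0$, the *resolvent* $S_\mu y$ is the fixed point of the contraction $z\mapsto(y+\mu Tz)/(1+\mu)$. The mapping $S_\mu$ is nonexpansive, fixes each point of $F(T)$, and satisfies

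$$g(S_\mu y)=\|y-S_\mu y\|/\mu,\qquad\|y-S_\mu y\|\le\mu\,g(y).\tag{2.2}$$

The second relation follows from $y=S_\mu(y+\mu(y-Ty))$.

The next lemma is a form of Greenberg's theorem on majority voting with convex preferences [8]. We include its short proof.

**Lemma 2.2.** *For every bounded measurable $V\subset E$ there is $x\in E$ such that, for all $x'\in E$,*

$$\operatorname{vol}\{v\in V:\|x'-v\|<\|x-v\|\}\le\tfrac d{d+1}\operatorname{vol}V.\tag{2.3}$$

*Proof.* Let $V\subset DB$ and $X=2DB$. Every $v\in V$ is closer to $0$ than to any point outside $X$, so it suffices to consider $x'\in X$. The set $G(x')$ of $x\in X$ satisfying (2.3) is compact, by Fatou's lemma.

Suppose that $x\in\operatorname{conv}\{x'_i\}$ lies in none of the sets $G(x'_i)$. By Carathéodory's theorem we may assume that there are at most $d+1$ indices. The corresponding subsets of $V$ then have a common point $v$, and $\|x-v\|\le\max_i\|x'_i-v\|<\|x-v\|$. This is impossible. Fan's KKM lemma [7] now gives a point belonging to every $G(x')$. □

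With Lemma 2.2 in place of their centerpoint theorems, the volume argument of [4, 11] works in any norm.

**Lemma 2.3.** *Let $\Phi:E\to E$ have Lipschitz constant $1-\theta<1$, and let its fixed point $z$ lie in a known ball of radius $D\ge\tau>0$. Then $O(d^2\log(2D/(\theta\tau)))$ evaluations give a point within $\tau$ of $z$. Each evaluation may have an error of norm at most $\nu=\theta^2\tau/20$.*

*Proof.* Start with the concentric ball $V$ of radius $2D$. Choose $x$ by Lemma 2.2, and let $x'$ be the computed value of $\Phi x$. If $\|x-x'\|\le\theta\tau/2$, then $\|x-z\|\le\tau$ and we stop.

Otherwise $\|x-z\|>\theta\tau/5$, so $\|x'-z\|<\|x-z\|-3\nu$. Replace $V$ by the set in (2.3). This retains $z+\nu B$ and multiplies the volume by at most $d/(d+1)$. There can be at most $d(d+1)\log(2D/\nu)$ such replacements. □

If $E$ is smooth and strictly convex and $C$ is nonempty, closed and convex, then $\Pi_Cx$ denotes the minimizer of $\phi(\cdot,x)$ on $C$.

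**Lemma 2.4.** ([1, 16]) *For $v\in C$,*

$$\langle v-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0,\qquad\phi(v,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(v,x).$$

*If $E$ is 2-uniformly convex, there is $c_1\in(0,1]$ such that $\phi(x,y)\ge c_1\|x-y\|^2$ for all $x,y$.*

## 3. Main results

We make the following assumptions, with known constants $r\ge2$, $0<\kappa\le1/9$ and $R>0$.

**(B1)** If $\|x\|,\|y\|\le1$, $0<t\le1$ and $\|x-y\|\ge t$, then $\|(x+y)/2\|\le1-\kappa t^r$.

**(B2)** If $\|x\|=1$ and $\|y\|\le\kappa$, then $\|x+y\|+\|x-y\|\le2+\|y\|/(2d)$.

**(B3)** $T:E\to E$ is nonexpansive and $F(T)\cap RB\ne\emptyset$.

Every smooth finite-dimensional space satisfies (B2) for some $\kappa$. Hence (B1) and (B2) cover all finite-dimensional spaces of dimension at least two considered in [13].

The words *polynomially many* mean at most a universal polynomial in

$$d,\qquad r,\qquad\log(1/\kappa),\qquad\log(8R/\varepsilon).$$

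In Lemmas 3.1 and 3.2 we assume (B1)–(B3) with $R=1$.

Convex combinations of approximate fixed points are approximately fixed (see Bruck [3]). The usual estimate raises the residual to a power smaller than one, which is too expensive to repeat many times. If the point may move slightly, the loss becomes linear.

**Lemma 3.1.** *Let $D\ge1$, $0<\sigma<1$, $\eta>0$ and $\Gamma=(3\kappa^{-1}(12dD/\sigma)^r)^d$. If $W\subset2DB$ and $g\le\eta$ on $W$, then every point of $\operatorname{conv}W$ is within $\sigma$ of a point $z$ with $g(z)\le\Gamma\eta$.*

*Proof.* Put $\sigma'=\sigma/d$, $t=\sigma'/(12D)$ and $\zeta=\kappa t^r\sigma'/3$.

First let $y=(1-s)a+sb$, where $0\le s\le1$, $l=\|a-b\|\le6D$, and $g(a),g(b)\le\eta'$ with $\eta'>0$. Put $z=S_\mu y$, where $\mu=\zeta/\eta'$. By (2.2),

$$\|z-a\|\le\alpha:=sl+\zeta,\qquad\|b-z\|\le\beta:=(1-s)l+\zeta.$$

The vectors $p=(z-a)/\alpha$ and $q=(b-z)/\beta$ lie in $B$, and

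$$z-y=s(1-s)l\,(p-q)+\zeta((1-s)p-sq).$$

If $\|p-q\|<t$, this gives $\|z-y\|\le lt+\zeta\le\sigma'$. Otherwise, (B1) yields

$$l=\|\alpha p+\beta q\|\le l+2\zeta-2\kappa t^r\min\{\alpha,\beta\}.$$

Then $s(1-s)l\le\min\{\alpha,\beta\}\le\sigma'/3$, and again $\|z-y\|\le\sigma'$. In both cases (2.2) gives $g(z)\le3\eta'/(\kappa t^r)$.

A point of $\operatorname{conv}W$ is a convex combination of $d+1$ points of $W$. Combine them one at a time, replacing each intermediate combination by the point just constructed. Each of the $d$ steps adds at most $\sigma'$ to the displacement and multiplies the residual bound by $3/(\kappa t^r)$. The distances $l$ that occur are at most $4D+\sigma\le6D$. □

The next lemma replaces $F(T)$ by a long chain of convex sets, with approximate retractions that move up one step in the chain.

**Lemma 3.2.** *Let $D=100d^2$, $0<\sigma<1$ and $m\in\mathbb N$. There are compact convex sets*

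$$F(T)\cap B\subset N_0\subset N_1\subset\dots\subset N_m\subset\{g\le3\sigma\}$$

*with the following property. Given $0\le k<m$ and $y\in DB$, one can find $Q_ky\in N_{k+1}$ such that*

$$\|Q_ky\|\le\|y\|+3,\qquad\|Q_ky-v\|\le\|y-v\|+4\sigma\quad\text{for all }v\in N_k.\tag{3.1}$$

*This takes $O(mrd^3\log(d/(\kappa\sigma)))$ evaluations of $T$.*

*Proof.* With $\Gamma$ from Lemma 3.1, put

$$\Lambda=4D\Gamma/\sigma,\qquad\mu_k=\Lambda^{m-k},\qquad\eta_k=\frac{\sigma}{\Gamma\mu_k},\qquad N_k=\operatorname{conv}\{z\in2DB:g(z)\le\eta_k\}.$$

Each $v\in N_k$ is within $\sigma$ of a point $z$ with $g(z)\le\sigma/\mu_k$. Hence $g(v)\le3\sigma$. Moreover $\|S_{\mu_k}z-z\|\le\sigma$ by (2.2), so

$$\|S_{\mu_k}y-v\|\le\|y-v\|+3\sigma.$$

Since $T$ has a fixed point in $B$, we have $\|S_{\mu_k}y\|\le\|y\|+2$, and therefore $\|y-S_{\mu_k}y\|\le3D$.

Let $Q_ky$ be a point within $\eta_k$ of $S_{\mu_k}y$, found by Lemma 2.3. As $\eta_k\le\sigma$, (3.1) holds. Also

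$$g(Q_ky)\le3D/\mu_k+2\eta_k\le\Lambda\eta_k=\eta_{k+1},$$

so $Q_ky\in N_{k+1}$. Finally, $\mu_k\le\Lambda^m$ and $\eta_k\ge\Lambda^{-m-1}$, so the cost is $O(d^2m\log\Lambda)$. □

Let $K_0\subset K_1\subset\cdots$ be convex sets. A *test of $y$ at level $k$* returns one of the statements "$y\in K_{k+1}$" and "$y\notin K_k$", and the statement returned is true. We do not assume that consecutive sets are close to each other. The following lemma adapts to such tests the cone construction of Yudin and Nemirovskii (see [9, Section 4.3]).

**Lemma 3.3.** *Consider such a chain in a $d$-dimensional Euclidean space. For $0<\rho\le1$ there is an integer $H=H(d,\rho)$, bounded by a universal polynomial in $d$ and $\log(4/\rho)$, with the following property.*

*Suppose that $K_\ell$ contains the ball of radius $\rho$ about a given point $a$, and that $|x-a|\le2$. Then at most $2dH$ tests either show that $x\in K_{\ell+H}$ or produce a unit vector $n$ with*

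$$(p-x)\cdot n\le\frac1{2d^3}\qquad\text{whenever }p\in K_\ell,\ |p-x|\le1.\tag{3.2}$$

*The tests have levels below $\ell+H$ and involve only points within distance $3$ of $x$.*

*Proof.* Put $\beta=1/(60d^3)$ and $\alpha=\arctan(\beta/\sqrt d)$. Let $N$ be the least integer with $(\cos\alpha)^N\le\rho/4$ and $(1+\beta)^{-N}\le\rho/2$, and put $H=N(N+1)$.

Set $b_j=a+(1+\beta)^{j-N}(x-a)$, so that $b_0\in K_\ell$ and $b_N=x$. Once we know that $b_j\in K_k$, where $k=\ell+j(N+1)$, we test $b_{j+1}$ at level $k+N$. If all $N$ answers are positive, then $x\in K_{\ell+H}$.

Otherwise we obtain $v=b_j\in K_k$ with $b_{j+1}=v+\beta(v-a)\notin K_{k+N}$. Put $h=|v-a|\in(0,2]$ and $a'=(1-\beta)v+\beta a$. Then $K_k$ contains the ball of radius $\beta\rho$ about $a'$, and $|b_{j+1}-a'|=2\beta h$.

Start with $y=b_{j+1}$ and $i=k+N$, so that $y\notin K_i$. Complete $n=(y-a')/|y-a'|$ to an orthonormal basis $n,e_1,\dots,e_{d-1}$. At level $i-1$, test the points

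$$y_s^\pm=a'+|y-a'|\cos\alpha\,(n\cos\alpha\pm e_s\sin\alpha),\qquad1\le s<d.$$

If one answer is negative, replace $y$ by that point and $i$ by $i-1$, and repeat. Each replacement multiplies $|y-a'|$ by $\cos\alpha$. After $N$ replacements we would have $y\notin K_k$ and $|y-a'|\le\beta\rho$, which is impossible. Thus we reach $i>k$ and $y\notin K_i$ with all $y_s^\pm\in K_i$. At that moment $|y-v|\le3\beta h$.

The vectors $y-y_s^\pm$ are positive multiples of $n\tan\alpha\mp e_s$. The convex cone they generate contains every $w$ with $w\cdot n\ge\beta|w|$. If $p\in K_i$ and $p-y$ belonged to this cone, then $y$ would be a convex combination of $p$ and the points $y_s^\pm$, and would lie in $K_i$. Therefore $(p-y)\cdot n\le\beta|p-y|$ on $K_i$, and so

$$(p-v)\cdot n\le\beta|p-v|+6\beta h\qquad(p\in K_\ell).$$

Taking $p=a$ gives $(a-v)\cdot n\le7\beta|a-v|$. Since $v-x$ is a nonnegative multiple of $a-v$ and $|v-x|\le2$, we get $(v-x)\cdot n\le14\beta$. For $p$ as in (3.2), it follows that $(p-x)\cdot n\le3\beta+12\beta+14\beta\le1/(2d^3)$. □

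**Theorem 3.4.** *Assume* (B1)–(B3), *and let $0<\varepsilon\le R$. There is a compact convex set $K$ with*

$$F(T)\cap RB\subset K\subset\{g\le\varepsilon\}$$

*and the following property. For every convex 1-Lipschitz $f:E\to\mathbb R$, polynomially many evaluations of $T$, of $f$ and of a subgradient of $f$ give a point $z\in K\cap13RB$ satisfying* (1.3).

*Proof.* By scaling, let $R=1$. We use Lemma 3.2 with parameters $\sigma$ and $m$ that will be fixed in Step 4.

**Step 1.** *We construct an ellipsoid of approximate fixed points.*

Put $w_0=Q_00$ and $W=\{w_0\}$. At the start of round $k=1,2,\dots$, the set $W$ is a finite subset of $N_k\cap12B$. Let $I=\operatorname{conv}W+\sigma U$. Take the inscribed ellipsoid of Lemma 2.1(i) and shrink it by the factor $1/2$ towards $w_0$. This gives

$$c+\mathcal E\subset I\subset c+4d\mathcal E,\qquad\|c\|\le8.$$

Let $e_1,\dots,e_d$ be orthonormal principal axes of $\mathcal E$, with semiaxes $\rho_1\ge\dots\ge\rho_d$, and let $|\cdot|_{\mathcal E}$ be its gauge. Since $I$ contains a translate of $\sigma U$, we have $\rho_d\ge\sigma/(4d)$.

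Put $t_j=60d^3\rho_j$. For all $i$, and all $j$ with $t_j\le1$, compute

$$w=Q_k(c\pm t_je_i).$$

These points lie in $N_{k+1}\cap12B$. If one satisfies $|w-c|_{\mathcal E}>16d^2$, add it to $W$ and start the next round. Otherwise stop.

When $w$ is added, the new set $I$ contains both the old $I$ and $(1-\frac1{2d})I+\frac1{2d}w$. These two sets are disjoint, so the volume increases by a factor of at least $3/2$. Since $I\subset13B\subset13dU$ throughout, the last round has index less than

$$m_1=\lceil3d\log(13d/\sigma)\rceil+2.$$

From now on, $c$ and $\mathcal E$ refer to the last round.

**Step 2.** *We show that*

$$F(T)\cap B\subset c+\Theta\mathcal E,\qquad\Theta=(180d^4/\kappa)^d.\tag{3.3}$$

It is essential that $\Theta$ does not depend on $\sigma$.

Let $k$ be the index of the last round. Take $u\in F(T)\cap B$ and put $\bar u=u-c$. For $0\le j\le d$, let $v_j$ be a point of $M_j=\operatorname{span}\{e_1,\dots,e_j\}$ nearest to $\bar u$ in the norm $\|\cdot\|$. Put $s_j=1+|v_j|_{\mathcal E}$. We claim that

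$$\|\bar u-v_j\|\le s_jt_{j+1}/\kappa\qquad(0\le j<d).\tag{3.4}$$

Suppose this fails for some $j$. Put $z=(\bar u-v_j)/s_j$ and $t=t_{j+1}$. Then $t<\kappa\|z\|\le9\kappa\le1$.

By the definition of $s_j$, the vector $z$ is a convex combination of $\bar u$ and a point of $\mathcal E$. Thus $c+z\in N_k+\sigma B$.

The Hahn–Banach theorem gives a norm-one functional $z^*$ that vanishes on $M_j$ and satisfies $\langle z,z^*\rangle=\|z\|$. The absolute values of the coordinates of $z$ sum to at most $d\|z\|$. Hence some $h=\pm te_i$ has $\langle h,z^*\rangle\ge t/d$. By (B2),

$$\|z-h\|\le2\|z\|+\frac t{2d}-\|z+h\|\le\|z\|-\frac t{2d}.$$

The point $w=Q_k(c+h)$ was computed in the last round. By (3.1), $\|w-c-z\|\le\|h-z\|+6\sigma$. Therefore

$$\langle w-c,z^*\rangle\ge\frac t{2d}-6\sigma\ge(30d^2-24d)\rho_{j+1}\ge18d^2\rho_{j+1}.$$

On the other hand, $|w-c|_{\mathcal E}\le16d^2$ and $z^*$ vanishes on $M_j$, so $\langle w-c,z^*\rangle\le16d^2\rho_{j+1}$. This contradiction proves (3.4).

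Now $v_{j+1}-v_j$ belongs to $M_{j+1}$ and has norm at most $2\|\bar u-v_j\|$. Consequently

$$s_{j+1}\le s_j+\frac{2\sqrt d\,\|\bar u-v_j\|}{\rho_{j+1}}\le\frac{180d^4}{\kappa}s_j.$$

Since $s_0=1$ and $v_d=\bar u$, (3.3) follows.

**Step 3.** *We minimize $f$ by cutting planes.*

Put $K_k=N_{m_1+k}+6^k\sigma B$. To test $y\in DB$ at level $k$, check whether

$$\|y-Q_{m_1+k}y\|\le6^{k+1}\sigma.$$

If this holds, then $y\in K_{k+1}$. If it fails, then $y\notin K_k$, because (3.1) bounds the left side by $(2\cdot6^k+4)\sigma$ on $K_k$.

Set $\theta=\varepsilon/14$, $\rho=\theta/(d^2\Theta^2)$ and $H=H(d,\rho)$. We maintain a convex body $P$, a level $\ell$ and a point $b\in P\cap K_\ell$. Initially

$$P=(c+\Theta\mathcal E)\cap13B,\qquad\ell=0,\qquad b=c.$$

In each iteration, let $x$ be the centroid of $P$ and choose $U_P$ as in (2.1). Stop if $\theta\mathcal E\not\subset U_P$. Otherwise use the Euclidean structure with unit ball $U_P$, and put

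$$a=b+(\theta/\Theta)(c-b).$$

We have $a-b\in\theta\mathcal E\subset U_P$, so $a$ is within distance $2$ of $x$. Since $c+\mathcal E\subset K_0$, we also have $a+(\theta/\Theta)\mathcal E\subset K_\ell$. The inclusion $d^{-2}U_P\subset(P-P)/2\subset\Theta\mathcal E$ then gives $a+\rho U_P\subset K_\ell$.

Thus Lemma 3.3 applies. Its test points have norm at most $13+78d^2\le D$, so the tests are available. There are two outcomes.

(a) *The lemma shows that $x\in K_{\ell+H}$.* Record $x$ and take $x^*\in\partial f(x)$. If $x^*=0$, return $x$. Otherwise replace $P$ by $\{p\in P:\langle p-x,x^*\rangle\le0\}$, replace $b$ by $x$, and increase $\ell$ by $H$.

(b) *The lemma returns $n$.* Replace $P$ by $\{p\in P:(p-x)\cdot n\le1/(2d^3)\}$. This retains $P\cap K_\ell$, and in particular $b$.

Each outcome removes at least one sixth of the volume. For (a), this is Lemma 2.1(iii). For (b), choose $p_0\in P$ with $(p_0-x)\cdot n\ge d^{-2}$, and shrink $\{p\in P:(p-x)\cdot n>0\}$ towards $p_0$ by the factor $1-\frac1{2d}$. The resulting set is removed, and its volume is at least $\operatorname{vol}P/(2e)$.

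As long as the process continues, $\operatorname{vol}P\ge(\theta/d^2)^d\operatorname{vol}\mathcal E$. Hence the number of cuts is at most

$$n_*=\lceil6d\log(d^2\Theta/\theta)\rceil.$$

On stopping, return the recorded point with the smallest value of $f$.

To justify this output, let $u$ minimize $f$ on $F(T)\cap B$, and put $G=(1-\theta)u+\theta(c+\mathcal E)$. By (3.3), $G$ lies in the initial body $P$. Moreover $G\subset K_0$, and $f\le f(u)+\varepsilon$ on $G$.

As long as $G\subset P$, we have $\theta\mathcal E\subset(P-P)/2\subset U_P$. So some point $p\in G$ is removed before the stopping condition holds. Only outcome (a) can remove it, and the point $x$ recorded then satisfies $f(x)<f(p)\le f(u)+\varepsilon$.

**Step 4.** *We choose the parameters and count evaluations.*

The numbers $\Theta$, $H$ and $n_*$ do not depend on $\sigma$, $m$ or $f$. We may therefore choose, in this order,

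$$m_2=n_*H,\qquad\sigma=6^{-m_2}\varepsilon/5,\qquad m=m_1+m_2,\qquad K=K_{m_2}.$$

All tests have levels below $m_2$, and all recorded points lie in $K\cap13B$. On $K$ we have $g\le3\sigma+2\cdot6^{m_2}\sigma\le\varepsilon$.

The quantities $\log\Theta$, $H$, $n_*$, $\log(1/\sigma)$ and $m$ are polynomially bounded. The method computes at most $2d^2m_1+2dm_2$ values $Q_ky$. Lemma 3.2 bounds the cost of each, which completes the proof. □

We can now answer (Q1).

**Theorem 3.5.** *Assume* (B1)–(B3). *Let $\|x\|\le R$ and $0<\varepsilon\le\|x-Tx\|$. Then polynomially many evaluations of $T$ give $x^*\in E^*$ with $\|x^*\|\le1$ and*

$$\langle u-x,x^*\rangle\le-\varepsilon/4\qquad\text{for all }u\in F(T)\cap RB.$$

*Proof.* We use the standard passage from optimization to separation (compare [9]). Let $R=1$, so that $\varepsilon\le4$. Take the set $K$ of Theorem 3.4 for the accuracy $\varepsilon/16$. Since $g$ is 2-Lipschitz, $\operatorname{dist}(x,K)\ge15\varepsilon/32$. Thus some $x_0^*$ in the dual unit ball $B^*$ satisfies $\langle z-x,x_0^*\rangle\le-15\varepsilon/32$ for all $z\in K$.

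Start with the body $B^*$. At the centroid $x^*$ of the current body, apply Theorem 3.4 to $f=-x^*$, obtaining $z\in K\cap13B$. If $\langle z-x,x^*\rangle\le-5\varepsilon/16$, then $x^*$ has the required property. Otherwise intersect the body with

$$\{y^*:\langle z-x,y^*\rangle\le-5\varepsilon/16\}.$$

This multiplies its volume by at most $1-1/e$. Because $\|z-x\|\le14$, it retains the set $(1-\theta)x_0^*+\theta B^*$, where $\theta=\varepsilon/200$. The process therefore ends after $O(d\log(200/\varepsilon))$ steps. □

We return to (1.1), under one further assumption.

**(B4)** $E$ is 2-uniformly convex with constant $c_1$, the set $C$ is closed and convex, $A$ is monotone and $L$-Lipschitz on $E$, and $\Omega=VI(C,A)\cap F(T)$ meets $RB$.

**Algorithm 3.1.** Fix $0<\lambda\le c_1/(2L)$ and put $x_0=0$. Given $x_n$, compute

$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda Ax_n),\\ \xi_n=Jx_n-Jy_n-\lambda(Ax_n-Ay_n),\\ \omega_n=\max\{\|x_n-y_n\|,\|x_n-Tx_n\|\}.\end{cases}$$

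Stop if $\omega_n=0$. Otherwise put

$$H_n=\begin{cases}\{u:\langle u-y_n,\xi_n\rangle\le0\}&\text{if }\omega_n=\|x_n-y_n\|,\\ \{u:\langle u-x_n,x_n^*\rangle\le-\omega_n/4\}&\text{otherwise,}\end{cases}$$

where $x_n^*$ is given by Theorem 3.5 with radius $2R$ and $\varepsilon=\omega_n$. Set $x_{n+1}=\Pi_{H_n}x_n$.

The first choice of $H_n$ is the half-space of (1.2) with $T$ replaced by the identity.

**Theorem 3.6.** *Assume* (B1)–(B4).

(i) *Algorithm 3.1 is well defined. It either stops at a point of $\Omega$ or converges to one.*

(ii) *Alternatively, let $x_n$ be the centroid of $P_n$, where $P_0=2RB$, $P_{n+1}=P_n\cap H'_n$, and $H'_n$ is the translate of $H_n$ with $x_n$ on its boundary. For $0<\varepsilon\le R$, an iterate with $\omega_n\le\varepsilon$ occurs for some*

$$n\le3d\log\frac{24R^2}{c_1\varepsilon^2}.$$

*Up to that iterate, each step uses two evaluations of $A$, one generalized projection onto $C$, and polynomially many evaluations of $T$.*

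*Proof.* **Step 1.** *If $\|x_n\|\le2R$ and $\omega_n>0$, then*

$$\Omega\cap2RB\subset H_n,\qquad\operatorname{dist}(x_n,H_n)\ge\gamma(\omega_n),\quad\text{where }\gamma(\omega)=\frac{c_1\omega^2}{8R+4\omega}.\tag{3.5}$$

For the second choice of $H_n$, this follows from Theorem 3.5, since $\gamma(\omega)\le\omega/4$.

For the first choice, let $u\in\Omega$. Lemma 2.4 and monotonicity give $\langle u-y_n,\xi_n\rangle\le\lambda\langle u-y_n,Ay_n\rangle\le0$. The identity $2\langle x-y,Jx-Jy\rangle=\phi(x,y)+\phi(y,x)$ gives $\langle x_n-y_n,\xi_n\rangle\ge c_1\omega_n^2/2$. Finally, $\|\xi_n\|\le4R+2\omega_n$. These three estimates prove (3.5).

**Step 2.** *Proof of* (i). Take $u\in\Omega\cap RB$. By induction, (3.5) and Lemma 2.4 give $\phi(u,x_n)\le\phi(u,0)\le R^2$, and hence $\|x_n\|\le2R$. If the algorithm stops, then $x_n=y_n=Tx_n$, so $x_n\in\Omega$. Otherwise

$$c_1\sum_n\gamma(\omega_n)^2\le\sum_n\phi(x_{n+1},x_n)\le R^2,$$

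and $\omega_n\to0$.

Let $\bar x$ be a cluster point of $\{x_n\}$. Then $\bar x\in C\cap F(T)\cap2RB$. Passing to the limit in

$$\langle v-y_n,Jx_n-Jy_n-\lambda Ax_n\rangle\le0\qquad(v\in C)$$

shows that $\bar x\in\Omega$. By (3.5), the sequence $\phi(\bar x,x_n)$ is nonincreasing. A subsequence of it tends to zero, so $x_n\to\bar x$.

**Step 3.** *Proof of* (ii). The function $\gamma$ is increasing. If $\omega_0,\dots,\omega_{n-1}>\varepsilon$, then (3.5) shows that $P_n\supset u+\gamma(\varepsilon)B$. Lemma 2.1(iii) gives

$$(1-1/e)^n\ge\Big(\frac{\gamma(\varepsilon)}{2R}\Big)^d\ge\Big(\frac{c_1\varepsilon^2}{24R^2}\Big)^d,$$

which implies the stated bound. □

**Remark 3.7.** The methods of Theorems 3.4 and 3.5 evaluate $T$ only through Lemma 2.3. They therefore need its values only to polynomially many binary digits, relative to $R$. The degree of our polynomial is large, and we make no claim about running time or practical efficiency.

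The next theorem concerns (Q2).

**Theorem 3.8.** *Consider deterministic methods that achieve* (1.3) *for all nonexpansive $T$ with a fixed point in $B$, where $R=1$ and $f$ is a suitable known linear functional of norm at most one. In each case below there are $\varepsilon_0,c_0>0$, independent of $d$, such that the stated number of evaluations is necessary in the worst case for $\varepsilon\le\varepsilon_0$ and all large $d$.*

(i) *For $E=\ell_p^d$, $1<p<\infty$, $p\ne2$, and $T:E\to E$: at least $c_0d$.*

(ii) *For the same spaces and $T:C\to C$, where $C\subset B$ is a suitable known polytope containing all queries and the output: at least $e^{c_0d}$.*

(iii) *For a suitable nonsmooth norm satisfying* (B1) *with $r=2$ and $\kappa=1/64$, and $T:E\to E$: at least $e^{c_0d}$.*

(iv) *For a suitable norm that is not strictly convex but satisfies* (B2) *with $\kappa$ of order $1/d$, and $T:E\to E$: at least $e^{c_0d}$.*

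*Proof.* Run the method on a reference mapping $T_0$ with $f\circ T_0=0$. In (i)–(iii) we take $T_0=0$. Suppose that it makes $N$ queries and returns $z$. Suppose also that an admissible $T$ agrees with $T_0$ at these $N+1$ points and has a fixed point $b\in B$ with $f(b)\le-\delta$. The method then returns $z$ for $T$ as well, and $|f(z)|\le\|z-Tz\|$. Thus (1.3) fails when $\varepsilon<\delta/2$.

For (ii)–(iv), it is therefore enough to find exponentially many mappings $T_k$ with such fixed points, only boundedly many of which differ from $T_0$ at any given point.

(i) Let $q$ be the conjugate exponent and $f(x)=-d^{-1/q}\sum_ix_i$. Consider the polytope of all $v\in[-1,2]^d$ that annihilate the $N+1$ points and satisfy $\sum_iv_i=0$. It contains $0$. At a vertex $v$, all but at most $N+2$ coordinates equal $-1$ or $2$. Hence $d/3+O(N+2)$ coordinates equal $2$, and

$$\sum_i|v_i|^{q-1}\operatorname{sgn}v_i=(2^{q-1}-2)d/3+O_p(N+2).$$

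Let $N\le c_0d$ with $c_0$ small. Normalize the vector $(|v_i|^{q-1}\operatorname{sgn}v_i)_i$ and change its sign if necessary. This gives a unit vector $b$ with $f(b)\le-\delta$, where $\delta>0$ depends only on $p$, and with $Jb$ proportional to $v$. Take $Tx=\langle x,Jb\rangle b$.

(ii) Ignoring at most two coordinates, let $d=3n$, and keep the same $f$. Choose $t\in\mathbb R^3$ with

$$\sum_it_i>0>\sum_i|t_i|^{p-1}\operatorname{sgn}t_i.$$

For $p<2$, take $t=(s,-1,-1)$ with $2<s<2^{1/(p-1)}$. For $p>2$, take $t=(1,1,-s)$ with $2^{1/(p-1)}<s<2$.

Form independent unit vectors $b_k$ by concatenating $n$ independent uniform cyclic shifts of $t$ and normalizing. Then $f(b_k)=-\delta$, where $\delta>0$ is independent of $k$ and $d$. For $j\ne k$, the number $\langle b_j,Jb_k\rangle$ is an average of $n$ independent bounded variables with a fixed mean $-2a<0$. Hoeffding's inequality and a union bound give exponentially many vectors with $\langle b_j,Jb_k\rangle\le-a$ for all $j\ne k$.

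Let $C$ be the convex hull of these vectors and $0$, and put

$$T_kx=\max\{\langle x,Jb_k\rangle,0\}\,b_k.$$

This mapping is nonexpansive, maps $C$ into $C$, and fixes $b_k$. If $x=\sum_js_jb_j$ with $s_j\ge0$ and $T_kx\ne0$, then $s_k>\frac a{1+a}\sum_js_j$. This holds for fewer than $1+1/a$ indices.

(iii) In Euclidean $\mathbb R^d$, choose exponentially many unit vectors with $b_k\cdot e_1=1/10$ and $|b_j\cdot b_k|\le1/50$ for $j\ne k$. Random choices in the remaining coordinates provide them. Let $\|\cdot\|_0$ be the gauge of $\operatorname{conv}(\frac12U\cup\{\pm b_k\})$, and put

$$\|x\|^2=\tfrac12(|x|^2+\|x\|_0^2),\qquad f(x)=-x\cdot e_1,\qquad T_kx=\max\{1-\|x-b_k\|,0\}\,b_k.$$

Then $|x|\le\|x\|\le2|x|$ and $\|b_k\|=1$. The parallelogram identity gives (B1) with the stated constants. Each $T_k$ is nonexpansive and fixes $b_k$.

For every Euclidean unit vector $w\perp b_k$, the functional $b_k-w/2$ has $\|\cdot\|_0$-dual norm at most one. Consequently

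$$\|b_k-x\|\ge\tfrac12(|b_k-x|+\|b_k-x\|_0)\ge1-x\cdot b_k+|x_\perp|/4,$$

where $x_\perp$ is the component of $x$ orthogonal to $b_k$. Thus $T_kx\ne0$ implies $x\cdot b_k>|x|/5$. If this holds for $s\ge1$ indices, summing the corresponding vectors gives $s^2/25<s+s^2/50$. Hence $s<50$.

(iv) Write $x=(v,w)\in\mathbb R^{d-1}\times\mathbb R$, and take

$$B=\tfrac12\big(\{|v|\le1,\ |w|\le1\}+U\big).$$

We have $U\subset B\subset2U$, and every boundary point of $B$ lies on an inscribed Euclidean ball of radius $1/2$. The modulus of smoothness is therefore $O(t^2)$ with an absolute constant, which gives (B2) as stated. Also $\|(v,w)\|\ge|v|$, with equality when $|w|\le|v|/2$.

Choose $2^{d-1}$ points $v_k$ with $|v_k|\le1/2$ and mutual distances at least $1/4$. Put

$$f(v,w)=-w,\qquad T_0(v,w)=(v,0),\qquad T_k(v,w)=\big(v,\tfrac12\max\{\tfrac18-|v-v_k|,0\}\big).$$

Each $T_k$ is nonexpansive and fixes $(v_k,1/16)\in B$. At any point, at most one of these mappings differs from $T_0$. □

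**Remark 3.9.** In (ii), take the constant operator $A\equiv f$. Then $VI(C,A)\cap F(T_k)=\{b_k\}$, and (1.3) says exactly that $\|z-T_kz\|\le\varepsilon$ and $\langle v-z,Az\rangle\ge-\varepsilon$ for all $v\in C$. So the exponential bound applies to (1.1) itself. The same mappings $T_k$ are nonexpansive on all of $E$, and by Theorem 3.4, allowing points outside $C$ makes the cost of (1.3) polynomial.

## 4. Deduced results

For the classical spaces, the geometric constants can be absorbed into the dependence on $p$ and $d$.

**Theorem 4.1.** *Fix $1<p<\infty$. Let $E$ be a $d$-dimensional real subspace of an $L_p$ space or of the Schatten class $S_p$, and assume* (B3). *The methods of Theorems 3.4 and 3.5 use at most $C_p(d\log(8R/\varepsilon))^{C_0}$ evaluations, where $C_0$ is an absolute constant. If $1<p\le2$ and* (B4) *holds, the method of Theorem 3.6*(ii) *reaches $\omega_n\le\varepsilon$, for $0<\varepsilon\le R$, within a bound of the same form.*

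*Proof.* By [2], these spaces have modulus of convexity at least $a_pt^{\max\{p,2\}}$ and modulus of smoothness at most $b_pt^{\min\{p,2\}}$, where $a_p,b_p>0$ depend only on $p$. Thus (B1) and (B2) hold with $r=\max\{p,2\}$ and $\log(1/\kappa)=O_p(\log d)$. For $p\le2$, the constant $c_1$ also depends only on $p$. □

This includes the $W^{1,p}$ norm on a finite element space, since $u\mapsto(u,\partial_1u,\partial_2u,\dots)$ embeds such a space isometrically into an $L_p$ space.

Taking $f$ to be a distance function gives the metric projection onto the fixed point set.

**Theorem 4.2.** *Assume* (B1) *and* (B2). *Let $T:E\to E$ be nonexpansive, and let $\operatorname{dist}(x_0,F(T))\le R$. For $0<\varepsilon\le R$, polynomially many evaluations of $T$ give $z_\varepsilon$ with*

$$\|z_\varepsilon-Tz_\varepsilon\|\le\varepsilon,\qquad\|z_\varepsilon-x_0\|\le\operatorname{dist}(x_0,F(T))+\varepsilon.$$

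*As $\varepsilon\to0$, these points converge to the fixed point nearest to $x_0$.*

*Proof.* Translate $x_0$ to the origin and apply Theorem 3.4 to $f=\|\cdot\|$. The points $z_\varepsilon$ are bounded, and each cluster point as $\varepsilon\to0$ is a nearest fixed point. Since $E$ is strictly convex, $F(T)$ is convex (see [6]) and the nearest fixed point is unique. □
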